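# How Many Agents Can Randomize in an Unimprovable Equilibrium?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a generic finite game, correlation can improve every Nash equilibrium in which at least three agents randomize (Rudov, Sandomirskiy, and Yariv, 2026). We determine how far this criterion extends when an action consists of a finite choice and at most $d$ continuous coordinates, and payoffs are twice continuously differentiable. In an open and dense set of games, welfare can be improved whenever more than $2+\lfloor\log_2\log_2(d+2)\rfloor$ agents randomize. For every $d$ and suitable action sets, we construct an open set of games with a unique correlated equilibrium in which exactly this many agents randomize. The three-agent criterion thus holds for $d=1$ and fails for $d=2$. We also find the exact threshold for Pareto improvements in generic finite games with $n$ agents: $k\ge3$ randomizing agents guarantee one if and only if $n\le 2^k-2k-1$.

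## 1 Introduction

A mediator who sends private recommendations can often outperform independent play. Rudov, Sandomirskiy, and Yariv (2026), henceforth RSY, give a simple sufficient condition. In a generic finite game, an equilibrium with three or more randomizing agents can be improved, both for utilitarian welfare and for a generic objective. With $8+\log_2 n$ randomizing agents, all $n$ agents can be made better off.

This paper finds the limits of both results. The main question concerns continuous actions. RSY leave this case open. They suggest that it may offer more room for improvement, but that results will have to depend on the details of the game. We show that smooth games still admit a criterion based on counting randomizing agents. The threshold, however, rises with the dimension of actions, at a doubly logarithmic rate.

To see what changes, suppose that three agents randomize over $2$, $2$, and $4$ actions. The mediator has $15$ degrees of freedom and faces $16$ incentive constraints, so she may be unable to move. In a generic finite game this configuration never occurs: the third agent's three indifference conditions would have to be met using the two mixing weights of her opponents. With continuous actions, the opponents can also adjust *which* actions they mix over, and the configuration becomes robust. But the mediator can adjust those actions too. The threshold comes from comparing these two effects.

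**Continuous actions.** Let each action have a finite component and at most $d$ continuous coordinates, let payoffs be $C^2$, and put
$$\kappa(d)=2+\lfloor\log_2\log_2(d+2)\rfloor .$$
Section 3 shows that equilibria with more than $\kappa(d)$ randomizing agents are generically improvable. It also gives open sets of games whose only correlated equilibrium has $\kappa(d)$ randomizing agents. No objective can be improved in these games, and at most one agent needs continuous actions.

**Pareto improvements.** Section 4 returns to finite games. It replaces $8+\log_2n$ by the least $k$ with $2^k-2k-1\ge n$, and constructs open sets of games showing that no smaller number works.

### Related literature

The closest work is RSY. Their count of incentive constraints and their polygon inequality, which they trace to McKelvey and McLennan (1997), are our starting point. Draisma, Hoyer, and Portakal (2026) show that the correlated equilibrium polytope of a generic finite game is either a point or full-dimensional once unused actions are deleted. We need a related fact for smooth games, namely that incentive constraints at a sufficiently mixed equilibrium are generically not positively dependent. Our proof reads multipliers as Markov chains, an idea of Hart and Schmeidler (1989) and Myerson (1997). Proving generic inefficiency by counting equations goes back at least to Dubey (1986).

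With continuous actions, Neyman (1997) and Ui (2008) give concavity conditions under which the unique correlated equilibrium is pure. Stein, Ozdaglar, and Parrilo (2011) show that extreme correlated equilibria of polynomial games can have infinite support. Our construction starts from a game in which each agent can guarantee zero and total payoffs are nonpositive, as in the enforcement games of Sandomirskiy and Wincelberg (2026). The difficulty is to make uniqueness survive perturbations. This is automatic in finite games (Viossat, 2008), but not in smooth ones. The linear algebra we use for it is modeled on the rigid representations of the generalized Kronecker quiver; see Kac (1980).

## 2 Model

There are $n$ agents, forming the set $N$. Agent $i$ has the action set
$$A_i=B_i\times[-1,1]^{d_i},$$
where $B_i$ is finite and nonempty and $d_i\ge0$. The **dimension** of the game is $\max_i d_i$, so finite games have dimension zero. Payoffs $u_i$ belong to $C^2(A)$, where $A=\prod_iA_i$. Functions are extended linearly to distributions, including signed ones.

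A distribution $\mu\in\Delta(A)$ is a **correlated equilibrium** if, for each $i$, the action $a_i$ is almost surely a best response to the conditional distribution of $a_{-i}$ given $a_i$. A Nash equilibrium is a correlated equilibrium $\nu=\nu_1\times\dots\times\nu_n$. One always exists (Glicksberg, 1952). Agent $i$ **randomizes** if $\nu_i$ is not a point mass.

An **objective** is a function $w\in C^2(A)$. Utilitarian welfare is the objective $\sum_iu_i$. A Nash equilibrium $\nu$ is **improvable** for $w$ if $w(\mu)>w(\nu)$ for some correlated equilibrium $\mu$. Since correlated equilibria no longer form a polytope, we study improvability directly and not through extreme points.

For fixed action sets, a property of games or of objectives is **generic** if it holds on an open and dense set in the $C^2$ norm.

## 3 The Threshold for Improvability

**Theorem 1.** *Let $d\ge0$.*

*(i) Fix any action sets of dimension at most $d$. In a generic game, every Nash equilibrium with more than $\kappa(d)$ randomizing agents is improvable for utilitarian welfare and for a generic objective.*

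*(ii) For every $n\ge\kappa(d)$, there are action sets of dimension at most $d$, at most one of them infinite, and a nonempty open set of $n$-agent games on them with the following property. Each game has a unique correlated equilibrium, which is a Nash equilibrium with exactly $\kappa(d)$ randomizing agents.*

The first values are as follows.

| Dimension $d$ | 0–1 | 2–13 | 14–253 | 254–65533 |
|---|---|---|---|---|
| $\kappa(d)$ | 2 | 3 | 4 | 5 |

The criterion of RSY therefore carries over to generic smooth games in which each agent chooses one number, such as a price or an effort level. It fails once a single agent has two continuous coordinates in addition to a finite choice.

RSY also show that a unique correlated equilibrium of *any* finite game has at most two randomizing agents. In smooth games, no such bound holds without genericity.

**Example.** Agents $1,\dots,k$ choose $b_i\in\{-1,1\}$. For each nonempty $T\subseteq\{1,\dots,k\}$, write $b_T=\prod_{i\in T}b_i$ and add an agent who chooses $z_T\in[-1,1]$ and receives $z_Tb_T-z_T^2$. Agent $i\le k$ receives $-\sum_{T:\min T=i}z_Tb_T$. Every agent can guarantee zero, and payoffs sum to $-\sum_Tz_T^2$. Hence every correlated equilibrium has $z_T=0$ almost surely. This is a best response only if $\mathbb E[b_T]=0$, so $b$ is uniform. The game has dimension one and a unique correlated equilibrium with $k$ randomizing agents. For $k\ge3$, Theorem 1(i) implies that arbitrarily small perturbations destroy this uniqueness.

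Theorem 1 is proved in Appendices A and B. We now describe the idea informally.

In a generic game, an equilibrium has finite support $S=\prod_iS_i$. Write
$$m_i=|S_i|,\qquad x_i=m_i-1,\qquad M=\prod_im_i .$$
Call a continuous coordinate of an action **free** if it lies in $(-1,1)$. Let $e_i\le d\,m_i$ be the total number of free coordinates of the actions in $S_i$. Agent $i$ must be kept indifferent by the weights and free coordinates of the others. This gives the polygon inequality
$$x_i\le\sum_{j\ne i}(x_j+e_j).\tag{1}$$

The mediator has two instruments. First, she can correlate a group $I$ of agents. Her degrees of freedom, net of incentive constraints, number
$$Q(I)=\prod_{i\in I}m_i-1-\sum_{i\in I}m_ix_i .$$
Keeping every $Q(I)$ nonpositive forces supports to grow very quickly. The slowest growth is $2,2,4,16,256,\dots$

Second, she can use the continuous coordinates. To first order, agent $i$ reacts to her belief only through $x_i$ payoff differences and $e_i$ partial derivatives. This leaves
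$$\sigma_i=\max\{0,\ M/m_i-m_i-e_i\}$$
directions of belief to which she does not react. The mediator can split a recommendation along such a direction and shift a free coordinate slightly, differently in the two parts. This correlates the coordinate with the opponents' actions. The overall count becomes
$$D=Q(N)+\sum_ie_i\sigma_i .$$

When supports grow quickly, (1) requires many free coordinates. These help the mediator unless their owner reacts to nearly every change of belief, which requires $d$ to be large. With $k$ randomizing agents, the exact requirement turns out to be $d\ge2^{2^{k-2}}-2$.

## 4 The Threshold for Pareto Improvements

We now consider finite games.

**Theorem 2.** *Let $3\le k\le n$.*

*(i) If $n\le2^k-2k-1$, then for any finite action sets, the following holds on an open set of games of full measure. For every Nash equilibrium with at least $k$ randomizing agents, some correlated equilibrium gives every agent a strictly higher payoff.*

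*(ii) If $n\ge2^k-2k$, there is a nonempty open set of finite $n$-agent games, each having a Nash equilibrium with exactly $k$ randomizing agents that is Pareto efficient among correlated equilibria.*

Four randomizing agents thus suffice for up to $7$ agents, five for up to $21$, and ten for up to $1003$. The condition of RSY requires at least twelve, and eighteen when $n=1003$.

The proof is in Appendix C. An equilibrium that cannot be strictly Pareto improved maximizes a weighted sum of payoffs. This imposes $Q(N)$ equations on $n-1$ welfare weights, and $Q(N)$ is smallest when each randomizing agent uses two actions.

## 5 Discussion

The threshold $\kappa(d)$ is exact over all action sets of dimension at most $d$. Our examples use large finite components: for $d=2$, their sizes are $2$, $25$, and $34$. Particular action sets may have a lower threshold. Theorem 1 also relies on smoothness, so it does not cover discontinuous games such as all-pay auctions. Finally, neither theorem bounds the size of the gain from correlation.

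## Appendix A: Improvability above the Threshold

We use two standard tools.

*Counting principle.* Let $X$ be a finite-dimensional linear space and let $\Theta$ and $Z\subseteq X\times\Theta$ be semialgebraic. Suppose that every nonempty fiber $\{x:(x,\theta)\in Z\}$ has codimension greater than $\dim\Theta$. Then the projection of $Z$ to $X$ lies in a closed null set. This follows from the dimension theory of semialgebraic sets (Bochnak, Coste, and Roy, 1998).

*Hoeffding decomposition.* Given a product distribution $\nu$ with finite support $S$, let $V_i$ be the space of functions on $S_i$ with zero mean under $\nu_i$. Then $\mathbb R^S=\bigoplus_{T\subseteq N}V_T$, where $V_T=\bigotimes_{i\in T}V_i$.

### A.1 Regular Equilibria

The **face** of an action is the set obtained by varying its free coordinates in $(-1,1)$. We write $\nabla_i$ for the gradient along the face of agent $i$'s action. A maximizer is **nondegenerate** if the Hessian along its face is negative definite and the partial derivatives in the remaining continuous coordinates are nonzero.

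Suppose all maximizers of a function on $A_i$ are nondegenerate. Then they are finite in number, and any $C^2$-close function has exactly one local maximizer near each. That local maximizer is nondegenerate, lies in the same face, and is the only nearby point of the face with zero gradient. All global maximizers are among these local ones.

A Nash equilibrium $\nu$ is **regular** if two conditions hold.

1. For each $i$, the support $S_i$ is the set of all maximizers of $u_i(\cdot,\nu_{-i})$, and these are nondegenerate.
2. The *equilibrium equations*, consisting of $x_i$ indifference conditions and $e_i$ first-order conditions for each $i$, have a nonsingular Jacobian with respect to the weights and the free coordinates of the support points.

Fix $s_i^*\in S_i$. Let $\Phi_i$ be the matrix whose rows are the following functions on $S_{-i}$: the differences $u_i(s,\cdot)-u_i(s_i^*,\cdot)$ for $s\in S_i\setminus\{s_i^*\}$, and the components of $\nabla_iu_i(s,\cdot)$ for $s\in S_i$. Agent $i$'s equilibrium equations read $\Phi_i\nu_{-i}=0$.

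Her indifference conditions have zero derivative in her own weights and, by the first-order conditions, in her own coordinates. Nonsingularity therefore gives (1).

The next lemma adapts the transversality argument of Harsanyi (1973).

**Lemma 1.** *The games in which all Nash equilibria are regular form an open and dense set. Such a game has finitely many equilibria. Each nearby game has one equilibrium near each of them, with weights and support points depending continuously on the game, and has no others.*

*Proof.* Suppose all equilibria of $u$ are regular. Let $u^t\to u$, and let equilibria $\nu^t$ of $u^t$ converge weakly to $\nu$. Then $\nu$ is an equilibrium of $u$, and $u_i^t(\cdot,\nu^t_{-i})\to u_i(\cdot,\nu_{-i})$ in $C^2$. So $\nu_i^t$ eventually has exactly one atom near each point of $S_i$, in the same face, and no other mass. By the implicit function theorem, the equilibrium equations of a nearby game have exactly one nearby solution, and it is a regular equilibrium. Together with weak compactness, this proves everything except density.

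For density, we may assume that payoffs are polynomial in the continuous coordinates. Then all functions $u_i(\cdot,\nu_{-i})$ lie in a fixed linear space $\mathcal P_i$, of dimension at most some $R$. Add to $u_i$ a function $\varphi_i(a_i)$. We take $\varphi_i$ from a finite-dimensional space of functions, polynomial on each cube, in which values and first and second derivatives can be prescribed at any $R+2$ distinct points.

Consider $R+2$ distinct points, in given faces, with $e$ free coordinates in total. For all of them to maximize a given element of $\mathcal P_i$ plus $\varphi_i$, the function $\varphi_i$ must satisfy $e+R+1$ independent equations. There are at most $e+R$ parameters. By the counting principle, for almost every $\varphi$, each agent always has at most $R+1$ best responses.

This leaves finitely many choices of support sizes and faces. For each choice, the equilibrium equations are a submersion in $\varphi$. By Sard's theorem, for almost every $\varphi$ all their solutions have a nonsingular Jacobian. A degenerate maximizer imposes one further independent equation on $\varphi$. An unused maximizer with $e$ free coordinates adds $e$ parameters and $e+1$ equations. The counting principle excludes both for almost every $\varphi$. ∎

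### A.2 An Inequality for Support Sizes

**Lemma 2.** *Suppose that (1) holds, that $e_i\le d\,m_i$ for all $i$, and that $k>\kappa(d)$ agents have $m_i\ge2$. Then either $Q(I)>0$ for some set $I$ of these agents, or $D>0$.*

*Proof.* Order the agents so that $2\le m_1\le\dots\le m_k$. Put $P_j=m_1\cdots m_j$ and $Q_j=Q(\{1,\dots,j\})$, and suppose that $Q_j\le0$ for all $j$.

Fix $3\le j\le k$ and write
$$K=P_{j-2},\qquad m=m_{j-1},\qquad x=m-1,\qquad m'=m_j,\qquad c=Km-m'.$$
Since $\sum_{i\le j-2}x_i\le K-1$, we have $Q_{j-1}\ge Km-1-m(K-1)-mx=-x^2$. Hence
$$0\ge Q_j=Q_{j-1}+(m'-1)c\ge(m'-1)c-x^2.\tag{2}$$
Suppose $c\ge1$. As $m'-1\ge x$, inequality (2) gives $c\le x$, and so $m'-1\ge(K-1)m$. Using (2) again gives $c(K-1)\le x^2/m<x$. Thus
$$c\ge1\quad\Longrightarrow\quad c(K-1)\le m-2,\tag{3}$$
and in this case $m'=Km-c\ge c(K^2-K-1)+2K\ge K^2$. If instead $c\le0$, then $m'\ge P_{j-1}$. In both cases $m_j\ge\min\{P_{j-1},P_{j-2}^2\}$. Starting from $P_1\ge2$ and $P_2\ge4$, induction gives $P_j\ge2^{2^{j-1}}$.

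Now take $j=k$. Since $k>\kappa(d)$, we have $K^2\ge2^{2^{k-2}}\ge d+3$. Every agent $i\ne k$, randomizing or not, has $m_i\le m$. Therefore
$$\sigma_i\ge Km'-(1+d)m\ge2m-Kc .$$
Inequality (1) for agent $k$ gives
$$\sum_{i\ne k}e_i\ge(m'-1)-x-(K-1)=(K-1)x-c .$$
Both lower bounds are positive if $c\le0$. If $c\ge1$, then by (3) both are at least $x-c>0$. Hence
$$D\ge(m'-1)c-x^2+\big((K-1)x-c\big)(2m-Kc).$$

If $c\ge1$, the right side is at least
$$(m'-1)c-x^2+(x-c)^2=c(Km-1-2x)>0.$$
If $c\le0$, expand it as
$$(K-1)c^2-c\big[K(K-1)x+1-(K-2)m\big]+x\big(2(K-1)m-x\big).$$
The square bracket is positive because $m\le2x$, and the last term is positive. So $D>0$. ∎

### A.3 A Necessary Condition for Optimality

Fix a regular equilibrium $\nu$. A **multiplier** consists of a number $\lambda\ge0$, numbers $y_i(s,s')\ge0$ for distinct $s,s'\in S_i$, and vectors $q_i(s)$ with one entry for each free coordinate of $s\in S_i$. For $a_i$ near $s\in S_i$ in its face, define
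$$h_i(a)=\sum_{s'\ne s}y_i(s,s')\big[u_i(a)-u_i(s',a_{-i})\big]+q_i(s)\cdot\nabla_iu_i(a),\qquad H=\lambda w+\sum_ih_i .$$

**Lemma 3.** *If $\nu$ is not improvable for $w$, some nonzero multiplier satisfies:*

- *(M1) $H$ is constant on $S$.*
- *(M2) $\nabla_jH(s,\nu_{-j})=0$ for all $j$ and $s\in S_j$.*
- *(M3) If $\sigma_j>0$ and $\Phi_j$ is onto, then $\nabla_jH(s,\beta)=0$ for all $s\in S_j$ and $\beta\in\ker\Phi_j$.*

*Proof.* Call $r=(j,\beta)$ an *extra message* if $\beta\in\Delta(S_{-j})$ and $u_j(\cdot,\beta)$ has a unique maximizer $a_r$, which is nondegenerate. Fix finitely many extra messages.

Consider mediators described by weights $\mu(s)$ near $\nu(s)$ for $s\in S$, small weights $t_r\ge0$, and points $\xi_i(s)$ near $s$ in its face for $s\in S_i$. The weights sum to one. With probability $\mu(s)$, each agent $i$ is sent the label $s_i$. With probability $t_r\beta(s_{-j})$, agent $j$ is sent $r=(j,\beta)$ and the others are sent the labels $s_{-j}$. An agent $i$ with label $s$ plays $\xi_i(s)$. After an extra message, the agent plays her unique best response, which is a $C^1$ function of $\xi$.

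Let $U_{i,s}(a_i)$ be agent $i$'s expected payoff from $a_i$ given label $s$, multiplied by the probability of that label. The outcome is a correlated equilibrium provided that, for all $i$ and $s\in S_i$,
$$\nabla_iU_{i,s}(\xi_i(s))=0,\qquad U_{i,s}(\xi_i(s))\ge\max_{a_i\text{ near }s'}U_{i,s}(a_i)\quad\text{for all }s'\in S_i\setminus\{s\}.$$
These constraints are $C^1$ in $(\mu,t,\xi)$. By the envelope theorem, the maximum has the same derivative as $U_{i,s}(s')$ at the point representing $\nu$.

That point is a local maximum of the expectation of $w$ under the constraints. By the Fritz John theorem (Mangasarian and Fromovitz, 1967), some nontrivial combination of the objective and the constraints is stationary there, with nonnegative coefficients on the objective and the inequalities. Denote the coefficients of the objective, the displayed inequalities, the displayed equalities, and total mass by $\lambda$, $y$, $q$, and $-c$.

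Differentiating in $\mu$ gives $H=c$ on $S$. Differentiating in $\xi$ gives (M2). Differentiating in $t_r$ gives
$$\Big(\lambda w+\sum_{i\ne j}h_i\Big)(a_r,\beta)\le c.\tag{4}$$
If $(\lambda,y,q)$ were zero, all coefficients would be zero, so we may normalize it to unit length. The conditions obtained are closed in $(\lambda,y,q)$. By compactness, one unit multiplier satisfies (M1), (M2), and (4) for all extra messages at once.

To prove (M3), take a probability vector $\beta_0\in\ker\Phi_j$ close to $\nu_{-j}$. Such vectors span $\ker\Phi_j$. The maximizers of $u_j(\cdot,\beta_0)$ are the points of $S_j$, and they are nondegenerate.

Map each belief near $\beta_0$ to the positions of its local maximizers near $S_j$ and the differences between their values. The derivative of this map is $\Phi_j$ followed by an invertible matrix. Since $\Phi_j\nu_{-j}=0$, the matrix $\Phi_j$ remains onto when restricted to vectors of total mass zero. So the map is a submersion at $\beta_0$.

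Fix $s\in S_j$ and a direction $v$ along its face. For small $\delta>0$, we can choose beliefs $\beta_\delta\to\beta_0$ whose local maximizers are $s+\delta v$ and the other points of $S_j$, with the first better than each of the others by $\delta^2$. Then $(j,\beta_\delta)$ is an extra message, and $h_j(s+\delta v,\beta_\delta)=O(\delta^2)$. By (4) and (M1),
$$H(s+\delta v,\beta_\delta)-H(s,\beta_\delta)\le O(\delta^2).$$
Dividing by $\delta$ and passing to the limit gives $v\cdot\nabla_jH(s,\beta_0)\le0$. The same holds for $-v$. ∎

### A.4 Generic Absence of Multipliers

**Lemma 4.** *Let $\nu$ be a regular equilibrium with more than $\kappa(d)$ randomizing agents, in a game of dimension at most $d$. There are arbitrarily close games in which $\nu$ is a regular equilibrium, $\Phi_j$ is onto whenever $\sigma_j>0$, and no nonzero multiplier satisfies (M1)–(M3) for $w=\sum_iu_i$.*

*Proof.* By *data* we mean the values $u_i(s)$, the own gradients $\nabla_iu_i(s)$, and the cross gradients $\nabla_ju_i(s)$ with $j\ne i$, at all $s\in S$. Let $X$ be the linear space of data satisfying the equilibrium equations at $\nu$. Any small change of data within $X$ can be made by adding small smooth functions that are affine near each point of $S$. This preserves second derivatives on $S$ and keeps $\nu$ a regular equilibrium. We show that almost all nearby data have the required properties.

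The rows of $\Phi_j$ are arbitrary vectors orthogonal to $\nu_{-j}$. So, outside a closed semialgebraic null set, the following hold.

- (G1) If $\sigma_j>0$, then $\Phi_j$ is onto. Its kernel then has dimension $\sigma_j+1$.
- (G2) For distinct randomizing agents $i,j$ and every nonempty $C\subsetneq S_j$, the function $u_i(\cdot,\nu_j(\cdot\mid C),\nu_{-ij})$ takes distinct values on $S_i$.

We restrict attention to such data. By Lemma 2, there are two cases: **Case A**, in which $Q(I)>0$ for a set $I$ of randomizing agents, and **Case B**, in which $D>0$. Define the matrix $Y_i$ and the row vector $\eta_i$ by
$$(Y_i\varphi)(s)=\sum_{s'\ne s}y_i(s,s')\big(\varphi(s)-\varphi(s')\big),\qquad\eta_i=\nu_iY_i .$$
The entries of $\eta_i$ sum to zero. We let $Y_i$ act on functions on $S$ through coordinate $i$.

*Step 1: the form of multipliers with $\lambda=0$.* Consider product distributions $\theta$ near $\nu$, with support points $\xi_i(s)$. By (M1) and (M2), $H(\theta)$ has zero derivative at $\nu$ in the weights and free coordinates. Because the equilibrium equations hold at $\nu$, this derivative equals that of
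$$\sum_i\sum_{s\in S_i}\Big[\eta_i(s)\,u_i(\xi_i(s),\theta_{-i})+\nu_i(s)\,q_i(s)\cdot\nabla_iu_i(\xi_i(s),\theta_{-i})\Big].$$
This is a linear combination of the equilibrium equations. Regularity gives $\eta_i=0$ and $q_i=0$. Then $H(\nu)=0$, and (M1) becomes
$$\sum_iY_iu_i=0\quad\text{on }S.\tag{5}$$

The equality $\eta_i=0$ says that $\nu_i$ is stationary for the Markov chain with transition rates $y_i$. Since $\nu_i$ has full support on $S_i$, this set splits into closed irreducible classes. The multiplier is nonzero, so some agent $i$ has a class with at least two elements.

Suppose that another randomizing agent $j$ has a class $C\ne S_j$. Average (5) over $\nu_j(\cdot\mid C)\times\nu_{-ij}$. Every term except that of $i$ vanishes. Thus $Y_i$ annihilates $u_i(\cdot,\nu_j(\cdot\mid C),\nu_{-ij})$, which is therefore constant on each class of $i$. This contradicts (G2).

So the chain of every other randomizing agent is irreducible. Exchanging roles shows the same for $i$. Consequently, each $Y_i$ annihilates constants and is invertible on $V_i$. Such matrices form a set of dimension $x_i^2$.

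*Step 2: excluding $\lambda=0$.* Fix such matrices. The only restriction on the values of $u_i$ is that its $V_{\{i\}}$ component vanishes. Hence $Y_iu_i$ ranges over $\bigoplus_{T\ni i,\,|T|\ge2}V_T$.

In Case A, the components of (5) with $T\subseteq I$ impose $\prod_{i\in I}m_i-1-\sum_{i\in I}x_i$ independent equations on the values. They involve only the matrices $Y_i$ with $i\in I$, which have $\sum_{i\in I}x_i^2$ parameters. The excess of equations over parameters is $Q(I)>0$.

In Case B, (5) imposes $M-1-\sum_ix_i$ independent equations on the values. Fix the values and own gradients, and hence every $\Phi_j$. For each free coordinate of each $s\in S_j$, with partial derivative $\partial$, the function $\sum_{i\ne j}Y_i\,\partial u_i(s,\cdot)$ ranges over all mean-zero functions on $S_{-j}$ as the corresponding cross gradients vary. The term of agent $j$ herself is a multiple of a row of $\Phi_j$. So (M3) imposes $\sum_je_j\sigma_j$ further independent equations. There are $\sum_ix_i^2$ parameters, and the excess is $D>0$.

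In both cases, the counting principle excludes $\lambda=0$ for almost all data.

*Step 3: excluding $\lambda>0$.* Rescale so that $\lambda=1$, and fix $y$ and $q$. On $S$,
$$H=\sum_i(\mathrm{Id}+Y_i)u_i+\sum_iq_i\cdot\nabla_iu_i .$$
The matrix $\mathrm{Id}+Y_i$ is strictly diagonally dominant, hence invertible, and it fixes constants. So $(\mathrm{Id}+Y_i)u_i$ ranges over all functions with zero $V_{\{i\}}$ component. Any two of these spaces sum to $\mathbb R^S$. Thus, for fixed own gradients, the values of $H$ on $S$ are a surjective affine function of the values of $u$. With values and own gradients fixed, the gradients $\nabla_jH$ on $S$ are a surjective affine function of the cross gradients, through the terms $(\mathrm{Id}+Y_i)\nabla_ju_i$.

In Case B, conditions (M1)–(M3) therefore have codimension $M-1+\sum_je_j(1+\sigma_j)$. The multipliers have $\sum_im_ix_i+\sum_je_j$ parameters. The excess is $D>0$.

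In Case A, keep only (M2) and two consequences of (M1): that $H(\cdot,\nu_{-I})$ is constant on $\prod_{i\in I}S_i$, and that $H(\cdot,\nu_{-i})$ is constant on $S_i$ for each $i\notin I$. These are
$$\prod_{i\in I}m_i-1+\sum_{i\notin I}x_i+\sum_je_j$$
independent equations. For $i\notin I$, they involve $y_i$ only through $\eta_i$. Indeed, averaging the $y_i$ terms over $\nu_i$ gives $\sum_s\eta_i(s)u_i(s,\cdot)$. Averaging these terms, or their $\nabla_i$ gradients, over $\nu_{-i}$ gives zero on $S_i$. So there are at most
$$\sum_{i\in I}m_ix_i+\sum_{i\notin I}x_i+\sum_je_j$$
parameters, and the excess is at least $Q(I)>0$. The counting principle completes the proof. ∎

### A.5 Proof of Theorem 1(i)

The conclusion of Lemma 4 persists for the continuation of $\nu$ in nearby games. Indeed, a matrix of full row rank keeps that rank, its kernel varies continuously, and a limit of unit multipliers satisfying (M1)–(M3) again satisfies them.

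Start from any game whose equilibria are all regular. Apply Lemma 4 in turn to each of its finitely many equilibria with more than $\kappa(d)$ randomizing agents. By Lemma 1, the conclusion holds for all such equilibria on an open and dense set of games. By Lemma 3, they are improvable for utilitarian welfare.

Fix one of these games and equilibria, and suppose that it is not improvable for an objective $w$. Multipliers with $\lambda=0$ do not involve $w$ and have been excluded. So Lemma 3 holds with $\lambda=1$. The equations in Step 3 are independent linear conditions on the values and gradients of $H=w+\sum_ih_i$ on $S$. The multipliers enter linearly, through fewer parameters than there are equations. Hence the values and gradients of $w$ on $S$ lie in a fixed proper linear subspace. The objectives outside it form an open and dense set. ∎

## Appendix B: Games That Attain the Threshold

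Agents with a single action can be added freely, so let $n=k=\kappa(d)$. If $k=2$, take a neighborhood of matching pennies; finite games with a unique correlated equilibrium form an open set (Viossat, 2008).

Suppose $k\ge3$ and put $K=2^{2^{k-3}}$. Since $d\ge K^2-2$, we may assume that $d=K^2-2$. Agent $f=k-1$ will have the continuous coordinates.

### B.1 A Finite Zero-Sum Game

Let $\nu^\circ$ be the uniform distribution on $B=\prod_iB_i$, and define $V_T$ with respect to it. Here $m_i=|B_i|$.

**Lemma 5.** *There are finite sets $B_i$ and functions $v_i\in\bigoplus_{T\ni i,\,|T|\ge2}V_T$ with $\sum_iv_i=0$ such that:*

*(a) The map $(Y_i)_i\mapsto\sum_iY_iv_i$ from $\bigoplus_i\mathrm{End}(V_i)$ to $\bigoplus_{|T|\ge2}V_T$ is onto.*

*(b) The $V_{\{f,k\}}$ components of $v_f$ and $v_k$, viewed as matrices, have rank $x_f$.*

*(c) $|B_{-f}|\le(1+d)m_f$.*

*Proof.* Put $m_1=2$ and $m_j=m_1\cdots m_{j-1}$ for $2\le j\le k-2$. The product of these sizes is $K$. Let $\mathcal E$ be the space of functions of $(b_1,\dots,b_{k-2})$ and let $\mathcal E_0$ be its mean-zero subspace. Identify $\mathcal E$ with $\mathbb R^K$, with standard basis $\mathbf e_1,\dots,\mathbf e_K$.

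*A spanning identity.* Let $\mathfrak s$ be the space of traceless $K\times K$ matrices, and let $\pi$ be the orthogonal projection onto it. Define
$$L=\Big\{\sum_lX_l\otimes\mathbf e_l\in\mathfrak s\otimes\mathcal E:\ \sum_lX_l\mathbf e_l=0\Big\}.$$
Its orthogonal complement has dimension $K$ and equals
$$L^\perp=\Big\{\sum_l\pi(\alpha\mathbf e_l^\top)\otimes\mathbf e_l:\ \alpha\in\mathbb R^K\Big\}.$$
Let $\mathfrak s'$ be a second copy of $\mathfrak s$, and let $L'\subset\mathfrak s'\otimes\mathcal E$ be the copy of $L$. We claim that, up to the order of factors,
$$L\otimes\mathfrak s'+\mathfrak s\otimes L'^\perp=\mathfrak s\otimes\mathfrak s'\otimes\mathcal E.\tag{6}$$

A tensor orthogonal to the first summand has the form $\sum_{h,l}\pi(\mathbf e_h\mathbf e_l^\top)\otimes X_h\otimes\mathbf e_l$ with $X_h\in\mathfrak s'$. If it is also orthogonal to the second, then
$$\sum_{h,l}\pi(\mathbf e_h\mathbf e_l^\top)\otimes X_h\mathbf e_l=0.$$
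The kernel of $\pi$ is spanned by the identity matrix. So $X_h\mathbf e_l=0$ for $h\ne l$, and $X_h\mathbf e_h$ equals a vector $\alpha$ independent of $h$. Thus $X_h=\alpha\mathbf e_h^\top$, whose trace is $\alpha_h$. Hence $\alpha=0$, which proves (6).

*The last two agents.* Put $t=K^2+K-2$, $p=Kt$, and $r=(K^2-1)t-1$. Choose
$$x_f=(K^2-1)p,\qquad x_k=(K^2-1)r.$$
Then $x_f\le x_k$. Also,
$$|B_{-f}|=Km_k=(K^2-1)x_f-K(K^2-2),$$
which gives (c). Identify $V_f$ with $\mathfrak s\otimes\mathbb R^p$ and $V_k$ with $\mathfrak s'\otimes\mathbb R^r$. Set
$$U=\mathcal E_0\oplus(L\otimes\mathbb R^p)\subseteq\mathcal E_0\oplus(V_f\otimes\mathcal E),\qquad F=\mathcal E_0\oplus(L'^\perp\otimes\mathbb R^r)\subseteq\mathcal E_0\oplus(V_k\otimes\mathcal E).$$
Their dimensions are
$$\dim U=K-1+K(K^2-2)p=x_k,\qquad\dim F=K-1+Kr=x_f-1.$$

Choose $v_k\in V_k\otimes U$ and $v_f\in V_f\otimes F$ of ranks $\dim U$ and $\dim F$. Then $Y_kv_k+Y_fv_f$ ranges over $V_k\otimes U+V_f\otimes F$. By (6), this space equals
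$$(V_f\otimes\mathcal E_0)\oplus(V_k\otimes\mathcal E_0)\oplus(V_f\otimes V_k\otimes\mathcal E),$$
which is the sum of all $V_T$ with $|T|\ge2$ and $\max T\ge f$.

Surjectivity onto this space is an open condition. We may therefore perturb $v_f$ and $v_k$ so that (b) holds. Next, apply an invertible element of $\mathrm{End}(V_k)$ to $v_k$ to make the two $V_{\{f,k\}}$ components opposite. This preserves surjectivity and (b).

*The other agents.* For $2\le j\le k-2$, the sum of the $V_T$ with $|T|\ge2$ and $\max T=j$ is the tensor product of $V_j$ with the mean-zero functions of $(b_1,\dots,b_{j-1})$. The two factors have equal dimension. Let the part of $v_j$ in this space be a nonsingular matrix.

For each $T\ne\{f,k\}$ with $|T|\ge2$, we have $\min T\le k-2$, and the $V_T$ component of $v_{\min T}$ has not been chosen. Set all other unchosen components to zero, and choose this one so that the $V_T$ components sum to zero.

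For $2\le j\le k-2$, the function $Y_jv_j$ has components only with $\max T\ge j$, and those with $\max T=j$ can be made arbitrary. Downward induction on $j$ gives (a). ∎

### B.2 Adding Continuous Coordinates

By (b), the differences $v_f(b_f,\cdot)-v_f(b_f',\cdot)$ span an $x_f$-dimensional space of mean-zero functions on $B_{-f}$. By (c), $x_f+d\,m_f\ge|B_{-f}|-1$. So we can choose $g:B\to\mathbb R^d$, with $g(b_f,\nu^\circ_{-f})=0$ for all $b_f$, such that these differences and the components of the functions $g(b_f,\cdot)$ span all mean-zero functions on $B_{-f}$.

By the Hoeffding decomposition, we can write $g=\sum_{i\ne f}g_i$ with $g_i(\nu_i^\circ,\cdot)=0$. Let $A_f=B_f\times[-1,1]^d$ and $A_i=B_i$ for $i\ne f$. Define
$$u_f^\circ(b,z)=v_f(b)+z\cdot g(b)-|z|^2,\qquad u_i^\circ(b,z)=v_i(b)-z\cdot g_i(b)\quad(i\ne f).$$
Extend $\nu^\circ$ by setting $z=0$. It is a Nash equilibrium of $u^\circ$, and
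$$u_i^\circ(\nu_i^\circ,a_{-i})=0\ \text{ for all }i\text{ and }a_{-i},\qquad\sum_iu_i^\circ=-|z|^2.\tag{7}$$
By the choice of $g$, the matrix $\Phi_f$ is injective on vectors of total mass zero.

For $u$ near $u^\circ$, the payoff $u_f$ is strictly concave in $z$. In a Nash equilibrium, agent $f$ therefore uses at most one point $z^*(b_f)$ with each $b_f$.

**Lemma 6.** *Let $u$ be sufficiently close to $u^\circ$. Let $\nu$ be a Nash equilibrium of $u$ whose weights are sufficiently close to uniform and whose points $z^*(b_f)$ are sufficiently close to zero. Then $\nu$ is the only correlated equilibrium of $u$.*

*Proof.* Identify the support $S$ of $\nu$ with $B$.

*Step 1: a combination of incentive constraints.* Consider the map $(Y_i)_i\mapsto\sum_iY_iu_i|_S$ on matrices satisfying $Y_i\mathbf 1=0$ and $\nu_iY_i=0$. It takes values in $\bigoplus_{|T|\ge2}V_T$, now defined with respect to $\nu$. Its domain and target have constant dimension and vary continuously with $\nu$.

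At $(u^\circ,\nu^\circ)$ the map is onto, by Lemma 5(a). Its kernel therefore varies continuously nearby. At that point the kernel contains the identity maps of the spaces $V_i$, because $\sum_iv_i=0$. These correspond to the rates $y_i(s,s')=1/m_i$. So there are positive rates $y_i(s,s')$ near $1/m_i$ with $\nu_iY_i=0$ and $\sum_iY_iu_i=0$ on $S$.

Put $y_i(s,s)=1/m_i$, and define on all of $A$
$$h_i(a)=\sum_{s'\in S_i}y_i(b_i,s')\big[u_i(a)-u_i(s',a_{-i})\big],\qquad H=\sum_ih_i .$$
Then $H=0$ on $S$. By (7), $H$ is $C^2$-close to $-|z|^2$. Write $\zeta=z-z^*(b_f)$ and $G(b)=\nabla_zH(b,z^*(b_f))$. Taylor's theorem gives
$$H(b,z)\le G(b)\cdot\zeta-\tfrac12|\zeta|^2,\qquad|G(b)|\le\varepsilon,\tag{8}$$
where $\varepsilon\to0$ as the neighborhoods shrink. Moreover,
$$G(b_f,\nu_{-f})=0.\tag{9}$$
Indeed, for $i\ne f$, the function $h_i$ averages to zero over $\nu_i$ at every $a_{-i}$. The term $h_f$ contributes zero by agent $f$'s first-order conditions.

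*Step 2: a bound on agent $f$'s belief.* Let $\mu$ be a correlated equilibrium, and let $\beta$ be the conditional distribution of $b_{-f}$ given $a_f$. For $s\in S_f$, put
$$R(s)=\max u_f(\cdot,\beta)-u_f(s,\beta)\ge0.$$
Almost surely $a_f$ attains this maximum, so
$$\rho:=h_f(a_f,\beta)=\sum_sy_f(b_f,s)R(s).$$

The points $z^*$ are away from the boundary, and payoffs are uniformly bounded in $C^2$. A short gradient step from $s$ therefore shows that $|\nabla_zu_f(s,\beta)|^2$ is at most a constant times $R(s)$. Likewise,
$$|u_f(s,\beta)-u_f(s',\beta)|^2=|R(s)-R(s')|^2$$
is at most a constant times $R(s)+R(s')$. Hence $|\Phi_f\beta|^2$ is at most a constant times $\rho$.

We have $\Phi_f\nu_{-f}=0$, and $\Phi_f$ is uniformly injective on vectors of total mass zero. Consequently
$$\|\beta-\nu_{-f}\|_1^2\le\gamma\rho,\tag{10}$$
with one constant $\gamma$ for all $(u,\nu)$ near $(u^\circ,\nu^\circ)$.

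*Step 3: uniqueness.* The incentive constraints give $\mathbb E_\mu h_i\ge0$ for every $i$. Using (8), (9), and (10),
$$\mathbb E\rho\le\mathbb EH\le\mathbb E\Big[\varepsilon|\zeta|\,\|\beta-\nu_{-f}\|_1-\tfrac12|\zeta|^2\Big]\le\gamma\varepsilon^2\,\mathbb E\rho-\tfrac14\mathbb E|\zeta|^2 .$$
Once $\gamma\varepsilon^2<1$, this forces $\rho=0$ and $\zeta=0$ almost surely. By (10), $\mu=\mu_f\times\nu_{-f}$ with $\mu_f\in\Delta(S_f)$.

Agent $k$ uses all her actions under both $\mu$ and $\nu$, so she is indifferent among them under both. Thus $\mu_f-\nu_f$ does not affect her payoff differences. By Lemma 5(b) and continuity, the map from vectors of mass zero on $S_f$ to these differences is injective. Hence $\mu_f=\nu_f$. ∎

### B.3 Proof of Theorem 1(ii)

By Lemma 6, $\nu^\circ$ is the only correlated equilibrium of $u^\circ$. Every game has a Nash equilibrium, and as $u\to u^\circ$ these equilibria converge weakly to $\nu^\circ$. Their weights then converge to uniform, and their points $z^*(b_f)$ converge to zero. Lemma 6 therefore applies throughout a neighborhood of $u^\circ$, and all $k$ agents randomize. ∎

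## Appendix C: Pareto Improvements in Finite Games

### C.1 Proof of Theorem 2(i)

The assumption $k\le n\le2^k-2k-1$ forces $k\ge4$. Since $2^k-2k-1$ increases in $k$, we may take $k$ to be the exact number of randomizing agents.

On an open set of full measure, all equilibria are regular (Harsanyi, 1973), so their supports satisfy (1) with all $e_j=0$. For such supports and $k\ge4$, Proposition 5 of RSY states that
$$Q(N)\ge2^k-2k-2+\prod_{i:\,m_i\ge2}x_i .$$
In particular, $Q(N)\ge n$, and $Q(N)>x_i$ for every $i$.

Suppose that no correlated equilibrium strictly improves all payoffs at a regular equilibrium $\nu$. By separation, $\nu$ maximizes $\sum_i\alpha_iu_i$ over correlated equilibria for some $\alpha\in\Delta(N)$. Deviations outside the support are strictly unprofitable. So linear programming duality gives rates $y_i\ge0$ on $S_i$ such that, with $Y_i$ as in Appendix A.4,
$$\sum_i(\alpha_i\,\mathrm{Id}+Y_i)u_i\quad\text{is constant on }S.\tag{11}$$

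Fix $S$ and treat $(\nu,\alpha,y)$ as parameters. The indifference conditions impose $\sum_ix_i$ independent equations on payoffs, which offsets the parameters in $\nu$. Subject to them, if $\alpha_i>0$, the $i$th term of (11) ranges over all functions with zero $V_{\{i\}}$ component, as in Step 3 of Lemma 4. There are two cases.

- If at least two weights are positive, (11) imposes $M-1$ further equations. There are at most $\sum_jm_jx_j+n-1$ further parameters. The excess is at least $Q(N)-n+1>0$.
- If only $\alpha_i$ is positive, (11) imposes at least $M-1-x_i$ further equations. There are $\sum_jm_jx_j$ further parameters. The excess is at least $Q(N)-x_i>0$.

By the counting principle, such games lie in a closed null set. There are finitely many supports, which completes the proof. ∎

### C.2 Proof of Theorem 2(ii)

Agents $i\le k$ choose $a_i\in\{-1,1\}$ and receive
$$u_i(a)=a_ig_i(a_{-i})+\delta_i(a_{-i}).$$
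The other agents have one action each. Agent $i$'s incentive constraint at the recommendation $s\in\{-1,1\}$ says that $(a_i+s)g_i$ has nonnegative expectation. We choose payoffs with three properties.

1. The uniform distribution is a regular equilibrium.
2. The functions $1$, $u_1,\dots,u_n$, and $g_i,\ a_ig_i$ for $i\le k$ span all functions on $\{-1,1\}^k$.
3. $\sum_{i\le n}u_i+\sum_{i\le k}a_ig_i=0$.

These properties suffice. By property 3, a combination of the payoffs and the incentive functions vanishes, with coefficients $1$ and $\tfrac12$ respectively. By property 2, in every nearby game some combination with nearby, hence positive, coefficients is constant. Let $\alpha_i>0$ be its coefficients on the payoffs. Then $\sum_i\alpha_iu_i(\mu)$ is at most this constant for every correlated equilibrium $\mu$.

By property 1, every nearby game has a totally mixed equilibrium. All incentive constraints bind at it, so it attains the bound. It is therefore Pareto efficient among correlated equilibria.

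It remains to choose the payoffs. Indices are taken modulo $k$.

For $k\ge4$, take $g_i=a_{i+1}$ and $\delta_i=\prod_{l\le k,\,l\ne i}a_l$. The span in property 2 contains the $3k+1$ distinct monomials $1$, $a_i$, $a_ia_{i+1}$, and $\delta_i$. There remain $2^k-3k-1\le n-k-1$ multilinear monomials. Assign them as payoffs to agents among $k+1,\dots,n-1$, and give zero payoff to any of these agents left over. Choose $u_n$ so that property 3 holds.

For $k=3$, give all agents beyond the third zero payoff, and take
$$g_1=a_2+a_2a_3,\qquad g_2=a_3-a_1a_3,\qquad g_3=a_1,\qquad\delta_i=-2a_{i+1}a_{i+2}.$$
Then $\sum_ia_ig_i=a_1a_2+a_2a_3+a_3a_1$, which gives property 3. The $\delta_i$ supply all monomials of degree two, the $g_i$ then supply those of degree one, and $a_1g_1$ supplies $a_1a_2a_3$. This gives property 2.

In both cases, $g_i$ has no constant term and has linear part $a_{i+1}$. So the uniform distribution is an equilibrium. In terms of the mean actions, the Jacobian of the conditions $\mathbb E g_i=0$ is a permutation matrix, which gives property 1. ∎
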